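# From Bounded to Square-Root Capacity: How Constant Stimuli Program the Small-Noise Functional Connectivity of Gaussian Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A constant stimulus changes the correlations of a firing-rate network while its synapses stay fixed. We ask how many neurons can have their correlations set arbitrarily in this way. We consider $N$ sigmoidal neurons with independent Gaussian weights of mean zero and variance $g^2/N$, and evaluate correlations in the small-noise limit at linearly stable equilibria. The stimulus may differ between neurons and may depend on the weights.

For fixed $g>1$ and small $\varepsilon>0$, with probability tending to one, every positive-definite correlation matrix on every set of at most $N^{1/2-\varepsilon}$ neurons is produced exactly by some stimulus. All these stimuli can be taken arbitrarily close to a single bifurcation point. No choice of weights can improve the exponent $1/2$. For fixed $g<1$ and noise covariances of bounded condition number, with probability tending to one, only sets of bounded size can be programmed.

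The main step is a spectral theorem. Positive neuronal gains can give a real Gaussian matrix a semisimple leading eigenvalue of multiplicity $\lfloor N^{1/2-\varepsilon}\rfloor$.

## Author Summary

Correlations between neurons are often read as evidence about their wiring, but they also depend on the input to the circuit. We quantify this freedom in a standard random network model with weak noise. When the synapses are weak, no constant input can create more than a bounded number of strongly fluctuating modes. When they are strong, a precisely tuned input makes almost $\sqrt N$ modes slow down at once. Arbitrarily small changes of that input then select any nonsingular correlation pattern among any group of almost $\sqrt N$ neurons, with almost no change in the equilibrium firing rates.

## 1 Introduction

Functional connectivity is commonly measured by the cross-correlations of neural activity. In a nonlinear network, the stimulus sets the slope, or *gain*, at which each neuron operates, and the gains in turn shape the correlations [1].

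Ginzburg and Sompolinsky described the growth of correlations near the bifurcations of large networks [2]. Fasoli, Cattani and Panzeri [3] developed a theory for circuits of arbitrary size made of homogeneous populations. They found weak correlations for strong stimuli, strong positive correlations near saddle-node bifurcations, and anti-correlations near branching points. Their central conclusion is that one anatomy supports very different functional connectivities. They proposed random weights and bifurcations of higher codimension as extensions.

This conclusion raises a question: can the stimulus produce *every* functional connectivity, and if so, among how many neurons? We answer it for the random network of Sompolinsky, Crisanti and Sommers [4], using the small-noise notion of functional connectivity of [3]. The answer changes at $g=1$, the coupling at which the unstimulated network becomes chaotic in mean-field theory. Below it the number is bounded, for well-conditioned noise. Above it the number is $N^{1/2-o(1)}$, which is the largest exponent that any anatomy allows.

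Several lines of work are close to this question.

- **Correlations of random networks.** Near instability these networks have broadly distributed covariances [5, 6], and gain changes have been proposed as a way to reorganize them [7]. These works describe typical patterns. Prescribed covariances are obtained in [8] by choosing the entire interaction matrix.
- **Control by gains and inputs.** Stroud et al. trained gains numerically to produce motor patterns [9]. Williams et al. proved that tuning the biases of sufficiently wide random networks approximates finite-time trajectories [10]. Their theorem does not give the scaling of the required width. They also found numerically that learning an oscillator failed for $g<1$.
- **Placing eigenvalues.** Friedland solved the multiplicative inverse eigenvalue problem with complex diagonal factors [11], whereas gains are real, positive and bounded. Low-rank changes of the weights that are correlated with the random matrix can place outliers [12]. We use this idea, but the low-rank term must be generated by the gains alone.

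To our knowledge, exact programmability of correlations by the stimulus, with a sharp exponent and a coupling threshold, has not been proved before. The mechanism is critical slowing down, which was analyzed in [3] in codimension one and in [13] up to codimension two. Here the Jacobian has a $k$-dimensional kernel, a condition of codimension $k^2$, with $k^2$ almost as large as $N$. The difficulty is to reach such a point while keeping every other mode stable.

Sec. (2) introduces the model. Sec. (3) states the main theorem and derives it from two random-matrix results. Sec. (4) discusses its meaning and its limits. The two random-matrix results are proved in the Supplementary Materials.

## 2 Materials and Methods

### 2.1 The Firing-Rate Network Model

We consider the equations

$$dV_i=\Big[-V_i+\sum_{j=1}^N J_{ij}\mathscr A(V_j)+I_i\Big]dt+\sigma\,d\mathscr B_i,\qquad i=1,\dots,N.\tag{1}$$

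The stimulus $I\in\mathbb R^N$ is constant. The Brownian motions have covariance $Qt$, with $Q$ positive definite. The weights $J_{ij}$, including the diagonal ones, are independent $\mathcal N(0,g^2/N)$ variables, and $g>0$ does not depend on $N$.

We use the algebraic activation function of [3], normalized to maximal slope one:

$$\mathscr A(V)=1+\frac{V}{\sqrt{1+V^2}},\qquad \mathscr A'(V)=(1+V^2)^{-3/2}.$$

At an equilibrium $\mu$ of the noiseless equations, the gains are $\gamma_i=\mathscr A'(\mu_i)\in(0,1]$ and the Jacobian is

$$\mathcal J=JG-\mathrm{Id},\qquad G=\operatorname{diag}(\gamma).$$

The equilibrium is *stable* if all eigenvalues of $\mathcal J$ have negative real part. Every $\gamma\in(0,1)^N$ is realized, continuously in $\gamma$, by

$$\mu_i=(\gamma_i^{-2/3}-1)^{1/2},\qquad I=\mu-J\mathscr A(\mu).\tag{2}$$

### 2.2 Measures of Functional Connectivity

As in [3], we linearize in $\sigma$ around a stable equilibrium and then let $t\to\infty$. The covariance of the potentials is $\sigma^2\Sigma$, where

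$$\Sigma=\int_0^\infty e^{t\mathcal J}Qe^{t\mathcal J^T}dt,\qquad \mathcal J\Sigma+\Sigma\mathcal J^T+Q=0.\tag{3}$$

The *functional connectivity* of a set $K$ of neurons is the matrix $\big[\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}\big]_{i,j\in K}$. Since the gains are positive, the linearized firing rates have the same correlations.

We call $K$ **programmable** if every positive-definite correlation matrix on $K$ is its functional connectivity at some stable equilibrium, for some stimulus. Subsets of programmable sets are programmable.

We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Eigenvalues $\lambda_j$ of symmetric matrices are listed in decreasing order.

## 3 Results

**Theorem 1.**

**(a)** *Fix $g>1$ and $0<\varepsilon\le1/4$, and let $k=\lfloor N^{1/2-\varepsilon}\rfloor$. With probability tending to one as $N\to\infty$, there is a stimulus $I^*$ with an equilibrium $\mu^*$ that has the following property. Let $Q$ be positive definite, let $|K|\le k$, and let $\mathsf C$ be a positive-definite correlation matrix on $K$. Then every neighborhood of $(I^*,\mu^*)$ contains a stimulus and a stable equilibrium at which the functional connectivity of $K$ equals $\mathsf C$.*

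**(b)** *Fix $g<1$ and $q\ge1$. There is $k_0=k_0(g,q)$ such that, with probability tending to one, no set of $k_0$ or more neurons is programmable for any $Q$ with $\mathrm{Id}\preceq Q\preceq q\,\mathrm{Id}$.*

**(c)** *For every matrix $J$ and every positive-definite $Q$, a programmable set satisfies $|K|(|K|-1)/2\le N$.*

The three parts are proved in SubSecs. (3.1), (3.2) and (3.3).

### 3.1 Strong Coupling

#### 3.1.1 Simultaneous Critical Slowing Down

The following theorem is the core of the article. It is proved in Secs. (S2)–(S4).

**Theorem 2.** *Let $g,\varepsilon,k$ be as in Theorem 1(a). With probability tending to one there is $\gamma\in(0,1)^N$ such that $1$ is an eigenvalue of $JG$ of algebraic and geometric multiplicity $k$, and all other eigenvalues have modulus less than $1-\frac14N^{-1/4}$.*

At such a point, choose real $N\times k$ matrices $X,Y$ with

$$\mathcal JX=0,\qquad Y^T\mathcal J=0,\qquad Y^TX=\mathrm{Id}.$$

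Let $X_K$ consist of the rows of $X$ indexed by $K$.

**Lemma 1.** *For almost every $J$ for which the gains in Theorem 2 exist, they can be chosen so that:*

1. *the map $\omega\mapsto Y^TJ\operatorname{diag}(\omega)X$ sends $\mathbb R^N$ onto $\mathbb R^{k\times k}$;*
2. *$X_K$ is invertible for every $K$ with $|K|=k$.*

*Proof.* The matrices $W$ with $\dim\ker(W-\mathrm{Id})=k$ form a manifold $\mathcal M$ of codimension $k^2$. Its tangent space consists of the $\dot W$ with $Y^T\dot WX=0$, where $X$ and $Y$ span the right and left kernels.

Let $\mathcal M'\subset\mathcal M$ be the set where some $X_K$ is singular. It is semialgebraic. It has empty interior in $\mathcal M$, since conjugation by a matrix near the identity puts the kernel in general position. Hence $\mathcal M'$ is a finite union of manifolds of codimension greater than $k^2$.

The map $(J,\gamma)\mapsto JG$ is a submersion because $G$ is invertible. By the parametric transversality theorem [14], for almost every $J$ the map $\gamma\mapsto JG$ is transverse to $\mathcal M$ and to all these manifolds.

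Transversality to $\mathcal M$ is property 1. The preimage of $\mathcal M$ is a manifold of dimension $N-k^2$, and the preimage of $\mathcal M'$ has smaller dimension. An arbitrarily small move within the former therefore gives property 2. By continuity of the spectrum, this move preserves the conclusion of Theorem 2. ∎

The same argument shows that almost surely $\dim\ker(JG-\mathrm{Id})\le\sqrt N$ for all $\gamma\in(0,1)^N$. The exponent in Theorem 2 is therefore optimal.

#### 3.1.2 Unfolding the Bifurcation

*Proof of Theorem 1(a).* Let $\gamma^*$ be given by Lemma 1, with matrices $X^*,Y^*$, and define $(I^*,\mu^*)$ by Eq. (2). By adding an identity block to $\mathsf C$, we may assume $|K|=k$.

For $\gamma$ near $\gamma^*$, the spectral projector of $\mathcal J$ onto its $k$ eigenvalues near zero is smooth. Write it as $X(\gamma)Y(\gamma)^T$, with smooth factors that satisfy $Y^TX=\mathrm{Id}$ and equal $X^*,Y^*$ at $\gamma^*$. The slow modes are governed by

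$$M(\gamma)=Y(\gamma)^T\mathcal J(\gamma)X(\gamma).$$

We have $M(\gamma^*)=0$, and the differential of $M$ at $\gamma^*$ is the surjection of Lemma 1. Thus $M$ has a smooth right inverse near zero, sending $0$ to $\gamma^*$.

Let $\mathbb B$ be a closed ball of symmetric $k\times k$ matrices, centered at $\mathsf C$ and contained in the positive-definite cone. For $B\in\mathbb B$, set

$$S=(X_K^*)^{-1}B(X_K^*)^{-T},\qquad Q^*=(Y^*)^TQY^*.$$

For small $s>0$, use the right inverse to choose gains with

$$M(\gamma)=-\tfrac s2\,Q^*S^{-1}.\tag{4}$$

This matrix has negative eigenvalues. The other eigenvalues of $\mathcal J$ remain in the open left half-plane, so the equilibrium is stable.

Write Eq. (3) in a basis adapted to the slow and fast subspaces. The fast and mixed blocks of $\Sigma$ solve Sylvester equations whose operators stay invertible as $s\to0$, so these blocks are bounded. The rescaled slow block $\Sigma_1=sY^T\Sigma Y$ solves

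$$\tfrac12\big(Q^*S^{-1}\Sigma_1+\Sigma_1S^{-1}Q^*\big)=Y(\gamma)^TQY(\gamma).$$

The right side tends to $Q^*$, hence $\Sigma_1\to S$. It follows that $s\Sigma\to X^*S(X^*)^T$, and so

$$\Phi_s(B):=s\,\Sigma_{KK}\longrightarrow B\qquad\text{uniformly on }\mathbb B.\tag{5}$$

For small $s$, the continuous map $B\mapsto\mathsf C+B-\Phi_s(B)$ sends $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point, at which $s\Sigma_{KK}=\mathsf C$. The corresponding stimulus and equilibrium tend to $(I^*,\mu^*)$ as $s\to0$. ∎

#### 3.1.3 The Nonlinear Network

At finite times the result does not require linearization.

**Corollary.** *In Theorem 1(a), fix the network, $Q$, $K$, $\mathsf C$ and the neighborhood. For every sufficiently large $t$ there is $\sigma_0>0$ such that the following holds for $0<\sigma<\sigma_0$. For some $(I,\mu)$ in the neighborhood, the solution of Eq. (1) started at the stable equilibrium $\mu$ has correlation matrix exactly $\mathsf C$ on $K$ at time $t$.*

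*Proof.* Fix $s$ so small that all the pairs $(I,\mu)$ used in Eq. (5) lie in the neighborhood, and the error there is at most a third of the radius of $\mathbb B$. These pairs form a compact family of stable equilibria, so the integral in Eq. (3) converges uniformly over them.

For fixed $t$, the process $(V-\mu)/\sigma$ converges in $L^2$ to its linearization as $\sigma\to0$, uniformly over the family. This follows from Gronwall's inequality, since $\mathscr A'$ and $\mathscr A''$ are bounded. Brouwer's argument therefore applies to the continuous map $B\mapsto s\sigma^{-2}\operatorname{Cov}(V_K(t))$. ∎

### 3.2 Weak Coupling

For $g<1$, the number of strongly fluctuating modes is bounded uniformly over all stimuli. The next theorem is proved in Sec. (S5).

**Theorem 3.** *Fix $g<1$ and $q\ge1$. There are constants $j_0$ and $c_0$ such that, with probability tending to one, $\lambda_{j_0}(\Sigma)\le c_0$ for every stimulus, every stable equilibrium and every $Q$ with $\mathrm{Id}\preceq Q\preceq q\,\mathrm{Id}$.*

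*Proof of Theorem 1(b).* With probability tending to one, $\|J\|\le3$ and hence $\|\mathcal J\|\le4$. If $x$ is a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$, Eq. (3) gives

$$-2\lambda\,x^T\mathcal Jx=x^TQx.\tag{6}$$

Thus $\Sigma\succeq\mathrm{Id}/8$.

Take $k_0=2j_0$. Consider the target made of $j_0$ mutually uncorrelated pairs, each with correlation $c$, and suppose it is attained on $K$. Then $\Sigma_{KK}$ is block diagonal. A block with variances $v_1,v_2$ and eigenvalues $\lambda_+\ge\lambda_-$ satisfies

$$\lambda_+/8\le\lambda_+\lambda_-=v_1v_2(1-c^2)\le\lambda_+^2(1-c^2).$$

By interlacing, $\lambda_{j_0}(\Sigma)\ge1/[8(1-c^2)]$. For a fixed $c$ close enough to $1$, this contradicts Theorem 3. ∎

### 3.3 The Bound for Arbitrary Anatomies

*Proof of Theorem 1(c).* The functional connectivity of $K$ is a smooth function of $\gamma$ on the open subset of $\mathbb R^N$ where $JG-\mathrm{Id}$ is stable. The positive-definite correlation matrices form an open set in dimension $|K|(|K|-1)/2$. If this exceeds $N$, the attainable ones have measure zero. ∎

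## 4 Discussion

In the Gaussian model with well-conditioned noise, the largest programmable set has bounded size for $g<1$ and size $N^{1/2-o(1)}$ for $g>1$. A typical strongly coupled network thus attains the best exponent available to any designed anatomy.

### 4.1 Critical Slowing Down and the Variety of Correlations

At the bifurcations studied in [3], critical slowing down imposes particular correlation patterns. A saddle-node has one slow mode, so the limiting covariance has rank one. A branching point in a population of $N_I$ inhibitory neurons has $N_I-1$ slow modes. A stimulus shared by that population moves their matrix $M$ only along multiples of the identity, which gives the correlation $1/(1-N_I)$.

At the point of Theorem 2, the stimulus moves $M$ in all $k^2$ directions. By Eq. (4), the direction of approach selects the correlations. Independent, strongly correlated and anti-correlated groups all occur arbitrarily close to the same firing rates, and no symmetry is needed.

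### 4.2 Functional and Anatomical Connectivity

Any two networks that satisfy Theorem 1(a) can display exactly the same correlation matrices on a given set of at most $N^{1/2-\varepsilon}$ neurons. If the stimulus is unknown and unrestricted, such a matrix cannot rule out either network. Inferring anatomy from it requires further information, for example about the stimulus or about time-lagged activity.

### 4.3 Future Directions

Theorem 1(a) is an existence result. The stimulus reaches all neurons and is finely tuned to the weights. The equilibria are only shown to be locally stable, and their relaxation times diverge as they approach $\mu^*$. We give no lower bound on their basins or on the admissible noise, and we make no claim about the invariant measure of Eq. (1) at fixed $\sigma$.

The weights do not obey Dale's law. An extension to separate excitatory and inhibitory populations would bring the result closer to the circuits of [3]. We have also not treated $g=1$, or decided whether $N^{1/2-\varepsilon}$ can be replaced by a constant times $\sqrt N$.

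---

# Supplementary Materials

## Structure of the Supplementary Materials

Sec. (S1) lists the results that we quote. Theorem 2 is then proved in three steps.

- In Sec. (S2), a fraction of the neurons, called the *reservoir*, is placed just below instability. We find $k$ strongly amplified channels with a common transfer function.
- In Sec. (S3), the remaining neurons receive small gains that close a feedback loop around these channels.
- In Sec. (S4), the loop is made exactly critical and the eigenvalues are counted.

Sec. (S5) proves Theorem 3.

## S1 Notation and Tools

An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, it fails with probability at most $N^{-D}$ for large $N$. Such estimates will be uniform in their parameters, so polynomially many can be combined. Constants $C,c$ do not depend on $N$. Below, $\xi$ is a standard Gaussian vector.

**(T1) Meyer's inequality** [15, Sec. 1.5]. For $p\ge2$ and a smooth bounded vector field $F$ with bounded derivative,
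$$\big\|\langle\xi,F(\xi)\rangle-\operatorname{div}F(\xi)\big\|_{L^p}\le C_p\big\|\,\|F(\xi)\|+\|\nabla F(\xi)\|_{\rm HS}\big\|_{L^p},$$
with $C_p$ independent of the dimension.

**(T2) Hanson–Wright inequality** [16]. With probability at least $1-4e^{-s}$,
$$|\xi^TM\xi-\operatorname{tr}M|\le C(\sqrt s\,\|M\|_{\rm HS}+s\|M\|).$$

**(T3) Noncommutative Burkholder–Gundy inequality** [17]. For matrix martingale differences $d_t$, $p\ge2$ and the Schatten norm $\|\cdot\|_p$,
$$\mathbb E\Big\|\sum d_t\Big\|_p^p\le C_p\,\mathbb E\Big[\Big\|\Big(\sum d_td_t^*\Big)^{1/2}\Big\|_p^p+\Big\|\Big(\sum d_t^*d_t\Big)^{1/2}\Big\|_p^p\Big],$$
with $C_p$ independent of the dimension.

**(T4) Matrix Chernoff bound** [18]. Consider a sum of independent positive-semidefinite $d\times d$ matrices, each of norm at most $b$. If its mean is $\succeq m\,\mathrm{Id}$, then the sum is $\succeq(m/2)\mathrm{Id}$ with probability at least $1-de^{-m/(8b)}$.

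**(T5) Gaussian concentration** [19]. If $\mathbb P(\xi\in\mathcal G)\ge1/2$, then $\mathbb P(\operatorname{dist}(\xi,\mathcal G)>s)\le e^{-s^2/2}$. Also, $\mathbb P(\|J\|>g(2+s))\le e^{-Ns^2/2}$.

**(T6) Bai–Yin bound** [20]. For fixed $m$, $\|J^m\|\le(m+1)g^m+o(1)$ in probability.

In Secs. (S2)–(S4) we take $g>1$ and set

$$\delta=N^{-1/4},\quad\theta=N^{-\varepsilon/8},\quad\rho^2=1-\delta,\quad r=1-\frac\delta4,\quad\mathcal E=\{z\in\mathbb C:|z|\ge r\},\quad\varphi(z)=\frac{\delta^2}{(z-\rho^2)^2}.$$

Then $\sqrt k\,\delta\le\theta^4$ and $\delta^{1/4}\le\theta^2$. Also $\varphi(1)=1$, and on $\mathcal E$ we have $|z-\rho^2|\ge3\delta/4$ and $|\varphi|\le2$.

## S2 The Reservoir

Let $n=\lceil(1+g^{-2})N/2\rceil$. Give the first $n$ neurons the common gain $\gamma_{\rm res}=\rho\sqrt{N/n}/g<1$. Their block $W$ of $JG$ has independent $\mathcal N(0,\rho^2/n)$ entries. Put

$$R_z=(z-W)^{-1},\qquad\tau=n^{-1}\operatorname{tr},\qquad m_p(z)=\tau\big((R_zR_z^*)^p\big).$$

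### S2.1 Resolvent Moments

Resolvent bounds near the spectral edge belong to the theory of local laws [21]. We give a direct Gaussian proof of the estimates needed here.

**Lemma S1.** *Fix an integer $P\ge4$. W.o.p., $W$ has no eigenvalue in $\mathcal E$, and uniformly for $r\le|z|\le4$,*

$$m_p(z)\le C\delta^{2-3p}\qquad(1\le p\le P),\tag{S1}$$

$$\delta\,m_1(1)=1+O(\delta^{1/4}),\qquad\delta^4\,\tau(R_zR_1^TR_1R_1^T)=z\varphi(z)+O(\delta^{1/4}).\tag{S2}$$

Since $\|R_z\|^{2P}\le nm_P(z)$ and $P$ is arbitrary, it follows that for every fixed $\eta>0$, w.o.p.,

$$\|R_z\|\le N^\eta\delta^{-3/2},\qquad\|R_z\|_{\rm HS}\le C\sqrt{N/\delta}\qquad(z\in\mathcal E).\tag{S3}$$

For $|z|\ge4$ this uses only $\|W\|\le3$.

*Proof.* **Step 1: loop equations.** Define

$$\Psi(z)=\delta m_1(z)+\delta^{3P-2}m_P(z),$$

with $\Psi=\infty$ on the spectrum. Since $W$ is real, $\Psi(\bar z)=\Psi(z)$. Let $\kappa=1/100$ and fix $z,w$ in the annulus $r\le|\cdot|\le4$.

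Consider a word $F=F_1\cdots F_d$ with $1\le d\le2P$. Each factor $F_l$ is $R_{z_l}$ or $R_{z_l}^T$, with $z_l\in\{z,\bar z,w\}$. Write $F_{[a,b]}=F_a\cdots F_b$, the empty product being the identity. Call $l$ *opposite* if exactly one of $F_1,F_l$ is transposed.

We claim that w.o.p. the inequality $\Psi(z)+\Psi(w)\le N^\kappa$ implies

$$z_1\tau(F)=\tau(F_{[2,d]})+\rho^2\sum_{l\text{ opposite}}\tau(F_{[1,l]})\,\tau(F_{[l,d]})+O(\delta^{13/4-3d/2}).\tag{S4}$$

Replacing $W$ by $W^T$ if necessary, assume $F_1=R_{z_1}$. Then $z_1\tau(F)=\tau(F_{[2,d]})+\tau(WF)$. Write $W_{ij}=\rho\xi_{ij}/\sqrt n$ and

$$\mathcal D=\sum_{i,j}\big(\xi_{ij}F_{ji}-\partial_{\xi_{ij}}F_{ji}\big).$$

Differentiating each resolvent gives the identity

$$\tau(WF)=\frac{\rho\,\mathcal D}{n^{3/2}}+\rho^2\sum_{l\text{ opposite}}\tau(F_{[1,l]})\tau(F_{[l,d]})+\frac{\rho^2}{n^2}\sum_{l\text{ not opposite}}\operatorname{tr}\big(F_{[1,l]}^TF_{[l,d]}\big).\tag{S5}$$

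Work on the set $\Psi(z)+\Psi(w)\le3N^\kappa$. Hölder interpolation between $m_1$ and $m_P$ gives $m_p\le3N^\kappa\delta^{2-3p}$ for $p\le P$. For $P<p\le2P$, using $n\delta^2\le\delta^{-2}$,

$$m_p\le m_P(nm_P)^{(p-P)/P}\le9N^{2\kappa}\delta^{-3p}.$$

By Hölder's inequality for Schatten norms, a word of length $p$ has Hilbert–Schmidt norm at most $(n\max\{m_p(z),m_p(w)\})^{1/2}$. At most one of the lengths $l$ and $d+1-l$ exceeds $P$. Therefore

$$n^{-3/2}\|F\|_{\rm HS}+n^{-2}\sum_l\|F_{[1,l]}\|_{\rm HS}\|F_{[l,d]}\|_{\rm HS}\le C\,\Xi,\qquad\Xi=N^{2\kappa}\delta^{7/2-3d/2}.\tag{S6}$$

This bounds the last term of Eq. (S5).

To bound $\mathcal D$, let $\chi$ be a fixed smooth cutoff function of $(\Psi(z)+\Psi(w))/N^\kappa$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. On its support the resolvent norms are at most $(3N^\kappa n\delta^2)^{1/(2P)}\delta^{-3/2}\le\sqrt n$. Since $\|\nabla_\xi m_p\|\le2pn^{-1/2}\|R\|m_p$, the gradient of $\chi$ is bounded by a constant. Moreover,

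$$\|\nabla_\xi F\|_{\rm HS}\le n^{-1/2}\sum_l\|F_{[1,l]}\|_{\rm HS}\|F_{[l,d]}\|_{\rm HS}.$$

Apply (T1) to the field $(\chi F_{ji})_{ij}$, and use Eq. (S6) and Markov's inequality with a large fixed exponent. W.o.p. this gives $n^{-3/2}|\mathcal D|\le N^\kappa\Xi$ on the set $\Psi(z)+\Psi(w)\le N^\kappa$, where $\chi$ is locally equal to $1$. As $N^{3\kappa}\le\delta^{-1/4}$, Eq. (S4) follows.

**Step 2: moment bounds.** Take $w=z$, and put $A=R_zR_z^*$ and $v_p=\tau(R_z^*A^p)$. Note that $R_z^*=R_{\bar z}^T$. Eq. (S4) for the words $R_z^*$, $A^p$ and $R_z^*A^p$ gives $v_0=1/\bar z+O(\delta^{7/4})$ and

$$(z-\rho^2v_0)m_p=v_{p-1}+\rho^2\sum_{a=1}^{p-1}m_av_{p-a}+O(\delta^{13/4-3p})\qquad(1\le p\le P),$$

$$\bar zv_p=m_p+\rho^2\sum_{a=1}^pm_am_{p+1-a}+O(\delta^{7/4-3p})\qquad(1\le p<P).\tag{S7}$$

We have $|z-\rho^2/\bar z|\ge\delta/2$, so $|z-\rho^2v_0|\ge\delta/3$. Induction on $p\ge1$ yields $m_p\le C\delta^{2-3p}$ and $|v_p|\le C\delta^{1-3p}$. Thus, w.o.p.,

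$$2\Psi(z)\le N^\kappa\quad\Longrightarrow\quad\Psi(z)\le C.$$

Impose this implication on a net of the annulus with mesh $N^{-10}$. At $|z|=4$ we have $\Psi\le2$, since $\|W\|\le3$ w.o.p. If $\Psi(z)\le C$, then $\|R_z\|\le N$, and the resolvent identity gives $\Psi\le2C$ within distance $3N^{-10}$ of $z$. The bound therefore propagates through the net to the whole annulus. This excludes eigenvalues and, by interpolation, proves Eq. (S1).

**Step 3: the four-resolvent trace.** Take $w=1$, and put

$$f(z)=\tau(R_zR_1^T),\qquad h(z)=\tau(R_zR_1^TR_1R_1^T).$$

Eq. (S4) gives

$$(z-\rho^2v_0(1))f=v_0(1)+O(\delta^{1/4}),\qquad(z-\rho^2v_0(1))h=v_1(1)(1+\rho^2f)+O(\delta^{-11/4}).$$

The first relation yields $f(z)=(1+O(\delta^{1/4}))/(z-\rho^2)$, and $m_1(1)=f(1)$. By Eq. (S7), $v_1(1)=\delta^{-2}(1+O(\delta^{1/4}))$. The second relation now yields

$$h(z)=\frac{z}{\delta^2(z-\rho^2)^2}+O(\delta^{-15/4}).$$

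The same net makes these estimates uniform in $z$. ∎

### S2.2 Amplified Channels

**Lemma S2.** *There are real $n\times k$ matrices $U,L$, depending only on $W$ and on auxiliary independent randomness, such that w.o.p. $U^TU=\mathrm{Id}$, $\|L\|\le2$, and*

$$\Big\|\frac{\delta^{3/2}}zL^TR_zU-\varphi(z)\,\mathrm{Id}\Big\|\le C\theta^2\qquad(z\in\mathcal E).\tag{S8}$$

*Proof.* Let $\Omega$ be an $n\times k$ matrix with independent $\mathcal N(0,1/n)$ entries, independent of $J$. For a fixed matrix $M$, apply (T2) with $s=Ck$ to $x^T\Omega^TM\Omega y$, where $x,y$ range over a $1/4$-net of the unit sphere. W.o.p.,

$$\|\Omega^TM\Omega-\tau(M)\mathrm{Id}\|\le C\big(\sqrt k\,\|M\|_{\rm HS}+k\|M\|\big)/n.$$

If $M$ is a word of length $d\le4$, Eqs. (S1) and (S3) give $\|M\|_{\rm HS}\le C\sqrt n\,\delta^{1-3d/2}$ and $\|M\|\le\theta^{-1}\delta^{-3d/2}$. The error is then at most $C\theta^4\delta^{2-3d/2}$.

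Set

$$U_0=\delta^{1/2}R_1^T\Omega,\qquad L=\delta^2R_1R_1^T\Omega.$$

By Eq. (S2), both $U_0^TU_0$ and $L^TL$ equal $\mathrm{Id}+O(\theta^2)$. By Eq. (S2) and cyclicity of the trace,

$$\delta^{3/2}L^TR_zU_0=\delta^4\,\Omega^TR_1R_1^TR_zR_1^T\Omega=z\varphi(z)\,\mathrm{Id}+O(\theta^2)$$

on a fine net of $|z|=r$, and hence on the whole circle. Take $U=U_0(U_0^TU_0)^{-1/2}$. The maximum principle extends Eq. (S8) to $\mathcal E$. ∎

## S3 Closing the Feedback Loop

We condition on $W,U,L$ satisfying the preceding estimates, and extend $U,L$ by zeros to $N$ rows. We work with $G^{1/2}JG^{1/2}$, which is similar to $JG$ when all gains are positive.

### S3.1 Adding One Neuron

We choose the gains $\gamma_t$ for $t=n+1,\dots,N$ in order. Let $\mathcal F_t$ be generated by $\Omega$ and the weights $J_{ij}$ with $i,j\le t$. The gain $\gamma_t$ will be $\mathcal F_t$-measurable.

Define vectors supported on the indices $i<t$ by

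$$(a_t)_i=\sqrt{\gamma_i}\,J_{it},\qquad(b_t)_i=\sqrt{\gamma_i}\,J_{ti},$$

and put $u_t=U^Ta_t$ and $a_t'=a_t-Uu_t$.

Given $\mathcal F_{t-1}$, the vectors $a_t,b_t$ are independent centered Gaussians with diagonal covariance at most $(g^2/N)\mathrm{Id}$. On the reservoir this covariance is $\beta\,\mathrm{Id}$, where $\beta=g^2\gamma_{\rm res}/N$. Hence $u_t,a_t',b_t,J_{tt}$ are conditionally independent, and $u_t\sim\mathcal N(0,\beta\,\mathrm{Id})$.

Let $e_t$ be the $t$-th basis vector. Start with $W_n=W\oplus0$ and $\Theta_n=0$, and set

$$W_t=W_{t-1}+\sqrt{\gamma_t}\,(a_t'e_t^T+e_tb_t^T)+\gamma_tJ_{tt}e_te_t^T,\qquad\Theta_t=\Theta_{t-1}+\sqrt{\gamma_t}\,u_te_t^T.$$

This separates the feedback into the range of $U$ from the rest of the network:

$$G^{1/2}JG^{1/2}=W_N+U\Theta_N.\tag{S9}$$

Define

$$\mathcal R_t(z)=(z-W_t)^{-1},\qquad Z_t=\Theta_t\mathcal R_t,\qquad H_t=Z_tU.$$

Our goal is $H_N(1)=\mathrm{Id}$ together with $H_N(z)\approx\varphi(z)\mathrm{Id}$ on $\mathcal E$.

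Abbreviate $\mathcal R=\mathcal R_{t-1}(z)$ and put

$$x_t=\mathcal Ra_t',\quad y_t=\mathcal R^Tb_t,\quad\hat u_t=u_t+Z_{t-1}a_t',\quad\zeta_t=z-\gamma_t(J_{tt}+b_t^T\mathcal Ra_t').$$

Block inversion gives

$$\mathcal R_t-\mathcal R_{t-1}=\frac{\gamma_tx_ty_t^T+\sqrt{\gamma_t}\,(x_te_t^T+e_ty_t^T)}{\zeta_t}+\Big(\frac1{\zeta_t}-\frac1z\Big)e_te_t^T,\tag{S10}$$

$$Z_t-Z_{t-1}=\frac{\gamma_t\hat u_ty_t^T+\sqrt{\gamma_t}\,\hat u_te_t^T}{\zeta_t},\qquad H_t-H_{t-1}=\frac{\gamma_t\hat u_ty_t^TU}{\zeta_t}.\tag{S11}$$

### S3.2 The Choice of the Gains

Let $j_*=\lceil80/\varepsilon\rceil$, so that $\theta^{j_*}\le N^{-10}$, and let $\ell=3j_*$. Divide $\{n+1,\dots,N\}$ into consecutive batches $T_0,\dots,T_{\ell-1}$ of nearly equal size. Each has size of order $N$. Let $t_j$ be the last index before $T_j$, with $t_\ell=N$.

The error before batch $j$ is

$$E_j=\mathrm{Id}-H_{t_j}(1),\qquad\text{so that }E_0=\mathrm{Id}.$$

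For $t\in T_j$ choose

$$\gamma_t=\bar\gamma_j\big(1+\operatorname{cl}(w_t)\big),\qquad\bar\gamma_j=\theta^{j+2}\delta^{1/2},\qquad w_t=\frac{\delta^{3/2}}{|T_j|\beta^2\bar\gamma_j}\,u_t^TE_jL^Tb_t,\tag{S12}$$

where $\operatorname{cl}$ clips its argument to $[-1/2,1/2]$. Thus $\bar\gamma_j/2\le\gamma_t\le3\bar\gamma_j/2<1$.

**Lemma S3.** *W.o.p. this construction is well defined, no $W_t$ has an eigenvalue in $\mathcal E$, and for all $t$, $j\le\ell$ and $z\in\mathcal E$,*

$$\|\mathcal R_t-\mathcal R_n\|\le\theta\delta^{-3/2},\quad\|Z_t\|\le\theta^{-1},\quad\|E_j\|\le\theta^j,\quad\|H_N(z)-\varphi(z)\mathrm{Id}\|\le C\theta.$$

*Proof.* Let $\Lambda=N^\eta$, where $\eta>0$ is fixed at the end. In this proof, $A\lesssim B$ means that $A\le\Lambda^CB$ w.o.p., with an absolute exponent $C$. Constants and logarithms are absorbed by $\Lambda$.

Stop the construction at the first time $t$ at which $W_t$ has an eigenvalue in $\mathcal E$, or at which one of the following bounds fails:

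$$\sup_{\mathcal E}\|\mathcal R_t\|\le\Lambda\delta^{-3/2},\quad\sup_{\mathcal E}\|\mathcal R_t\|_{\rm HS}\le\Lambda\sqrt{N/\delta},\quad\sup_{\mathcal E}\|Z_t\|\le\Lambda^2,\quad\|E_j\|\le\theta^j\ \ (t_j\le t).\tag{S13}$$

They hold at $t=n$ by Eq. (S3). All increments after the stopping time are set to zero. We show that the bounds still hold at that time, so w.o.p. no stopping occurs.

**Step 1: sums of rank-one terms.** Consider a sequence $p_t=M_ta_t$ or $p_t=M_tb_t$, where $M_t$ is $\mathcal F_{t-1}$-measurable and has at most $N$ rows. Say that it has *size* $s$ if, surely,

$$\|M_t\|\le\Lambda^Cs,\qquad\|M_t\|_{\rm HS}\le\Lambda^C\delta\sqrt N\,s.$$

For fixed $z\in\mathcal E$, Eq. (S13) shows that $x_t$ and $y_t$ have size $\delta^{-3/2}$. The sequence $\hat u_t$ has size $1$, because its matrix has $k$ rows and $\sqrt k\le\delta\sqrt N$.

A sequence of size $s$ satisfies

$$\max_t\|p_t\|\lesssim\delta s,\qquad\Big\|\sum_tp_tp_t^*\Big\|\lesssim s^2.\tag{S14}$$

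The first bound follows from (T2). For the second, fix a unit vector $v$. Conditional Gaussianity gives, for a suitable absolute $C'$,

$$\mathbb E\big[\exp\big(N|v^*p_t|^2/(\Lambda^{C'}s^2)\big)\mid\mathcal F_{t-1}\big]\le2.$$

Hence $\sum_t|v^*p_t|^2>10\Lambda^{C'}s^2$ has probability at most $e^{-9N}$. A union bound over a $1/4$-net with at most $9^{2N}$ points proves the claim.

Now let $p_t,p_t'$ have sizes $s,s'$, and put $D_t=c_tp_t(p_t')^T$. Sums below run over any interval of times. If $|c_t|\lesssim c$, Cauchy–Schwarz and Eq. (S14) give

$$\Big\|\sum D_t\Big\|\lesssim c\,ss'.\tag{S15}$$

Suppose instead that $c_t$ is adapted and $|c_t|\le c$ surely. Suppose also that the conditional means $\bar D_t=\mathbb E[D_t\mid\mathcal F_{t-1}]$ satisfy $\|\bar D_t\|\le\bar d$ surely. Then

$$\Big\|\sum(D_t-\bar D_t)\Big\|\lesssim c\,\delta ss'+\sqrt N\,\bar d,\qquad\Big\|\sum D_t\Big\|_{\rm HS}\lesssim c\sqrt N\,\delta^2ss'\quad\text{if }\bar d=0.\tag{S16}$$

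Indeed,

$$\sum(D_t-\bar D_t)(D_t-\bar D_t)^*\preceq2c^2\max_t\|p_t'\|^2\sum p_tp_t^*+2N\bar d^{\,2}\,\mathrm{Id},$$

and likewise in the other order. Apply (T3) with a large fixed $p$, so that $N^{1/p}\le\Lambda$, and then Markov's inequality. For the Hilbert–Schmidt bound, apply (T3) to the $D_t$ viewed as column vectors. All moments are polynomially bounded, so the exceptional events of Eq. (S14) contribute negligibly.

If one sequence is replaced by $e_t$, the same proof gives Eqs. (S15) and (S16) with size $1$ for that sequence and one factor $\delta$ removed from each bound in Eq. (S16).

**Step 2: denominators.** By (T2),

$$|J_{tt}+b_t^T\mathcal Ra_t'|\lesssim N^{-1/2}+\|\mathcal R\|_{\rm HS}/N\lesssim\delta^{3/2}.$$

A polynomially fine net of $|z|=r$ and the maximum principle make this uniform on $\mathcal E$. Thus $|\zeta_t|\ge1/2$ there, $W_t$ has no eigenvalue in $\mathcal E$, and

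$$|\zeta_t^{-1}-z^{-1}|\lesssim\bar\gamma_j\delta^{3/2}\qquad(t\in T_j).\tag{S17}$$

By Eqs. (S10) and (S11), the matrix functions below and their $z$-derivatives are polynomially bounded, up to and including the stopping time. They are analytic on $\mathcal E$ and vanish at infinity. The same net argument therefore makes each estimate for fixed $z$ uniform on $\mathcal E$.

**Step 3: conditional means.** The gain $\gamma_t$ and the conditional law are both unchanged by $a_t'\mapsto-a_t'$, and by $(u_t,b_t)\mapsto(-u_t,-b_t)$. Hence

$$\gamma_ta_t'b_t^T,\qquad\sqrt{\gamma_t}\,a_t',\qquad\sqrt{\gamma_t}\,b_t,\qquad\sqrt{\gamma_t}\,u_t$$

all have conditional mean zero.

Since $\|E_jL^T\|_{\rm HS}\le2\sqrt k\,\theta^j$, (T2) gives $|w_t|\lesssim\sqrt k\,\delta/\theta^2\le\theta^2$, conditionally on $\mathcal F_{t-1}$. Clipping therefore changes conditional means by less than any power of $N^{-1}$. Using $\mathbb E[u_tu_t^T]=\beta\,\mathrm{Id}$ and $L^T\mathbb E[b_tb_t^T]=\beta L^T$, we obtain for every $D$

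$$\mathbb E[\gamma_t\hat u_ty_t^T\mid\mathcal F_{t-1}]=\frac{\delta^{3/2}}{|T_j|}E_jL^T\mathcal R_{t-1}+O(N^{-D}).\tag{S18}$$

The right side has norm at most $C\Lambda\theta^j/N$.

**Step 4: the resolvent.** Replace $\zeta_t$ by $z$ in Eq. (S10). The resulting terms are centered. By Eq. (S16), their partial sums have operator norm

$$\lesssim\bar\gamma_0\delta^{-2}+\bar\gamma_0^{1/2}\delta^{-3/2}\lesssim\theta^2\delta^{-3/2}$$

and Hilbert–Schmidt norm

$$\lesssim\sqrt N\big(\bar\gamma_0\delta^{-1}+\bar\gamma_0^{1/2}\delta^{-1/2}\big)\lesssim\theta^2\sqrt{N/\delta}.$$

By Eqs. (S15) and (S17), the replacement causes an error of operator norm

$$\lesssim\bar\gamma_0\delta^{3/2}\big(\bar\gamma_0\delta^{-3}+\bar\gamma_0^{1/2}\delta^{-3/2}+1\big)\lesssim\theta^2\delta^{-1/2}.$$

Its Hilbert–Schmidt norm is at most $\sqrt N$ times larger. Therefore

$$\|\mathcal R_t-\mathcal R_n\|\lesssim\theta^2\delta^{-3/2},\qquad\|\mathcal R_t-\mathcal R_n\|_{\rm HS}\lesssim\theta^2\sqrt{N/\delta}.\tag{S19}$$

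**Step 5: the feedback.** Consider the sum of $\gamma_t\hat u_ty_t^T/\zeta_t$ over an initial segment of $T_j$. Replacing $\zeta_t$ by $z$ costs $\lesssim\bar\gamma_j^2$, by Eqs. (S15) and (S17). Replacing each term by its conditional mean then costs

$$\lesssim\bar\gamma_j\delta^{-1/2}+\theta^j/\sqrt N\lesssim\theta^{j+2},$$

by Eq. (S16). The terms of Eq. (S11) containing $e_t$ have partial sums $\lesssim\bar\gamma_0^{1/2}\le\theta^2$, by the same two estimates.

Summing Eq. (S18) over all batches gives

$$\|Z_t\|\le C\Lambda+\Lambda^C\theta^2.\tag{S20}$$

For a completed batch, multiply by $U$ and use Eqs. (S8), (S18) and (S19). We obtain

$$\|H_{t_{j+1}}(z)-H_{t_j}(z)-\varphi(z)E_j\|\lesssim\theta^{j+2}.\tag{S21}$$

At $z=1$, this says $\|E_{j+1}\|\lesssim\theta^{j+2}$.

Choose $\eta$ so small that $\Lambda^2$ and every factor $\Lambda^C$ above are at most $\theta^{-1/2}$. Eqs. (S19)–(S21), together with Eq. (S3) applied with $\eta/2$, then give all the bounds in Eq. (S13) at the stopping time. So w.o.p. the construction never stops.

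Finally, summing Eq. (S21) over $j$ gives $H_N=\varphi\,\mathrm{Id}+O(\theta)$, because $E_0=\mathrm{Id}$ and $\|E_j\|\le\theta^j$. ∎

## S4 The Exact Bifurcation Point

### S4.1 Removing the Residual Error

We adjust the gains in $T_{j_*}$ so that $H_N(1)=\mathrm{Id}$ exactly, keeping all other gains fixed.

Put $t_*=t_{j_*}$, $\mathcal R=\mathcal R_{t_*}(1)$ and $Z=Z_{t_*}(1)$. For $t>t_*$, let $\tilde a_t,\tilde b_t$ be obtained from $a_t',b_t$ by setting the coordinates beyond $t_*$ to zero. These vectors do not depend on the later gains. Define

$$\mathsf x_t=u_t+Z\tilde a_t,\qquad\mathsf y_t=U^T\mathcal R^T\tilde b_t,\qquad\mathsf S_{st}=J_{st}+\tilde b_s^T\mathcal R\tilde a_t\qquad(s,t>t_*).$$

Let $\mathsf X,\mathsf Y$ have columns $\mathsf x_t,\mathsf y_t$, and let $\Gamma=\operatorname{diag}(\gamma_t)_{t>t_*}$. Eliminating the first $t_*$ coordinates gives

$$H_N(1)=H_{t_*}(1)+\mathsf X(\mathrm{Id}-\Gamma\mathsf S)^{-1}\Gamma\mathsf Y^T.\tag{S22}$$

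By Lemma S3, Eq. (S3) and (T5), the matrices $\mathsf X,\mathsf Y,\mathsf S$ have norm at most $\sqrt N$ w.o.p.

Replace $\gamma_t$ by $\gamma_t+\omega_t$ for $t\in T_{j_*}$, with $\|\omega\|\le\bar\gamma_{j_*}/4$. The gains stay positive and $\|\Gamma\|\le2N^{-10}$. By Eq. (S22), $H_N(1)$ changes by $\mathcal L\omega+\mathcal K(\omega)$, where

$$\mathcal L\omega=\sum_{t\in T_{j_*}}\omega_t\,\mathsf x_t\mathsf y_t^T.$$

The remainder satisfies $\mathcal K(0)=0$. By the Neumann series, its Lipschitz constant into the Hilbert–Schmidt norm is at most $CN^{3/2}N^{-10}\le N^{-8}$.

Given $\mathcal F_{t_*}$, all the vectors $\mathsf x_t,\mathsf y_t$ are independent centered Gaussians in $\mathbb R^k$, and their laws do not depend on $t$. Both covariances are $\succeq\beta\,\mathrm{Id}$:

- For $\mathsf x_t$, this holds because $u_t$ is independent of $\tilde a_t$.
- For $\mathsf y_t$, Lemmas S2 and S3 give $\|L^T\mathcal RUv\|\ge\frac12\delta^{-3/2}\|v\|$. Since $\|L\|\le2$ and $L$ is supported on the reservoir, the reservoir part of $\mathcal RUv$ has norm at least $\|v\|$.

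After whitening both factors, the vectors $\mathsf x_t\otimes\mathsf y_t$ are isotropic in $\mathbb R^{k^2}$. Discard those of squared norm greater than $4k^2$. For large $k$, the truncated second moment is still $\succeq\mathrm{Id}/2$. Since $|T_{j_*}|/k^2\ge cN^{2\varepsilon}$, (T4) gives w.o.p.

$$\mathcal L\mathcal L^*\succeq\tfrac14|T_{j_*}|\beta^2\,\mathrm{Id}\succeq\frac cN\,\mathrm{Id}.$$

So $\mathcal L$ has a right inverse $\mathcal L^+$ of norm at most $C\sqrt N$.

The residual satisfies $\|E_\ell\|_{\rm HS}\le\sqrt k\,\theta^{3j_*}\le N^{-18}\bar\gamma_{j_*}$. Hence

$$\omega\longmapsto\mathcal L^+\big(E_\ell-\mathcal K(\omega)\big)$$

is a contraction of the ball $\|\omega\|\le\bar\gamma_{j_*}/4$ into itself. At its fixed point, $H_N(1)=\mathrm{Id}$.

This adjustment changes $G^{1/2}$, and hence $W_N$ and $\Theta_N$, by $O(N^{-5})$ in norm. Before it, $\|\mathcal R_N\|\le\sqrt N$ on $\mathcal E$ and $\|\Theta_N\|\le C$. Thus $W_N$ still has no eigenvalue in $\mathcal E$, and

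$$H_N(1)=\mathrm{Id},\qquad\sup_{\mathcal E}\|H_N(z)-\varphi(z)\mathrm{Id}\|\le C\theta.\tag{S23}$$

### S4.2 Counting the Eigenvalues

*Proof of Theorem 2.* By Eq. (S9), for $z\in\mathcal E$,

$$\det(z-JG)=\det(z-W_N)\,\det\big(\mathrm{Id}-H_N(z)\big).$$

The first factor has no zero in $\mathcal E$. For the second, observe that

$$1-\varphi(z)=\frac{(z-1)(z-1+2\delta)}{(z-1+\delta)^2}.$$

This function has no pole in $\mathcal E$. Its only zero there is the simple zero $z=1$.

On $|z|=r$ we have $|z-1|\ge\delta/4$ and $|z-1+2\delta|\ge7\delta/4$. Consequently $|z-1+\delta|$ is at most $5|z-1|$ and at most $\frac{11}7|z-1+2\delta|$. So $|1-\varphi|\ge7/55$ on this circle.

By Eq. (S23), every matrix on the segment from $(1-\varphi)\mathrm{Id}$ to $\mathrm{Id}-H_N$ is invertible on the circle, and equals $\mathrm{Id}$ at infinity. The argument principle shows that $\det(\mathrm{Id}-H_N)$ has as many zeros in $\mathcal E$ as $(1-\varphi)^k$, namely $k$. Thus $JG$ has exactly $k$ eigenvalues in $\mathcal E$, counted with algebraic multiplicity.

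Finally,

$$(\mathrm{Id}-W_N-U\Theta_N)\,\mathcal R_N(1)U=U-UH_N(1)=0.$$

The columns of $\mathcal R_N(1)U$ are therefore $k$ independent eigenvectors of $G^{1/2}JG^{1/2}$ with eigenvalue $1$. They account for all the eigenvalues in $\mathcal E$. ∎

## S5 Weakly Coupled Networks

We now prove Theorem 3. Fix $\vartheta\in(g,1)$ and an integer $m$ with $16(m+2)g^m\le\vartheta^m$.

### S5.1 Fixed Gains

For $\gamma\in[0,1]^N$ define

$$\mathcal G_\gamma=\{J:\ \|J\|\le3,\ \|(JG)^m\|\le\vartheta^m/4\}.$$

We claim that $\mathbb P(\mathcal G_\gamma)\ge1/2$ for large $N$, uniformly in $\gamma$.

The function $J\mapsto\|J^m\|$ is $m3^{m-1}$-Lipschitz on $\{\|J\|\le3\}$. By (T5) and (T6), it exceeds $(m+\frac32)g^m$ with probability at most $e^{-cN}$. Let $p=\lceil\log N\rceil$. Since $\mathbb E\|J\|^{4mp}\le N^C$, Cauchy–Schwarz gives

$$\mathbb E\|J^m\|^{2p}\le\big((m+2)g^m\big)^{2p}.$$

Every monomial in independent centered Gaussians has nonnegative mean. Hence $\mathbb E\operatorname{tr}\big[(JG)^m((JG)^m)^T\big]^p$ is a polynomial in $\gamma$ with nonnegative coefficients, and is largest at $G=\mathrm{Id}$. Therefore

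$$\mathbb E\|(JG)^m\|^{2p}\le N\big((m+2)g^m\big)^{2p}.$$

By Markov's inequality, $\|(JG)^m\|>\vartheta^m/4$ has probability at most $N4^{-2p}\to0$. This proves the claim.

### S5.2 All Gains at Once

Choose a grid in $[0,1]^N$ with sup-norm mesh $\vartheta^m/(4m3^m)$. It has at most $C^N$ points. By (T5) and a union bound, there is a constant $s_0$ such that, with probability tending to one, $\|J\|\le3$ and $J$ is within Hilbert–Schmidt distance $s_0$ of $\mathcal G_{\gamma'}$ for every grid point $\gamma'$.

On this event, take any $\gamma\in[0,1]^N$. Choose a nearest grid point $\gamma'$ and a nearest $J'\in\mathcal G_{\gamma'}$. Then

$$\|(J'G')^m\|\le\frac{\vartheta^m}4,\qquad\|(JG)^m-(JG')^m\|\le\frac{\vartheta^m}4,\qquad\|(JG')^m-(J'G')^m\|_{\rm HS}\le m3^{m-1}s_0.$$

It follows that $(JG)^m$ has at most

$$\nu=\big\lceil(2m3^{m-1}s_0/\vartheta^m)^2\big\rceil$$

singular values greater than $\vartheta^m$. The number $\nu$ depends on neither $N$ nor $\gamma$.

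### S5.3 The Covariance Spectrum

Write $W=JG$ and

$$\mathcal P=\sum_{i=0}^{m-1}\vartheta^{-2i}(W^i)^TW^i.$$

Then $\mathrm{Id}\preceq\mathcal P\preceq C\,\mathrm{Id}$, and

$$\vartheta^2\mathcal P-W^T\mathcal PW=\vartheta^2\big(\mathrm{Id}-\vartheta^{-2m}(W^m)^TW^m\big).$$

The right side has at most $\nu$ negative eigenvalues. By Sylvester's law of inertia, $\widetilde W=\mathcal P^{1/2}W\mathcal P^{-1/2}$ has at most $\nu$ singular values greater than $\vartheta$. Also $\|\widetilde W\|\le C$.

At a stable equilibrium, $\widetilde\Sigma=\mathcal P^{1/2}\Sigma\mathcal P^{1/2}$ solves Eq. (3) with Jacobian $\widetilde W-\mathrm{Id}$ and noise covariance $\mathcal P^{1/2}Q\mathcal P^{1/2}\preceq Cq\,\mathrm{Id}$. Let $x_1,\dots,x_j$ be orthonormal eigenvectors for its $j$ largest eigenvalues. Eq. (6) gives

$$1-x_i^T\widetilde Wx_i\le\frac{Cq}{\lambda_j(\widetilde\Sigma)}\qquad(i\le j).$$

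By Ky Fan's inequality, $\sum_{i\le j}x_i^T\widetilde Wx_i$ is at most the sum of the $j$ largest singular values of $\widetilde W$, which is at most $C\nu+j\vartheta$. Averaging over $i$ yields

$$1-\vartheta-\frac{C\nu}j\le\frac{Cq}{\lambda_j(\widetilde\Sigma)}.$$

Take $j_0=\lceil2C\nu/(1-\vartheta)\rceil$. Since $\mathcal P\succeq\mathrm{Id}$,

$$\lambda_{j_0}(\Sigma)\le\lambda_{j_0}(\widetilde\Sigma)\le\frac{2Cq}{1-\vartheta}.$$

This proves Theorem 3. ∎

## References

1. B. Doiron, A. Litwin-Kumar, R. Rosenbaum, G. K. Ocker, K. Josić. The mechanics of state-dependent neural correlations. *Nat. Neurosci.* 19, 2016.
2. I. Ginzburg, H. Sompolinsky. Theory of correlations in stochastic neural networks. *Phys. Rev. E* 50, 1994.
3. D. Fasoli, A. Cattani, S. Panzeri. From local chaos to critical slowing down: a theory of the functional connectivity of small neural circuits. arXiv:1605.07383.
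4. H. Sompolinsky, A. Crisanti, H.-J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.* 61, 1988.
5. D. Dahmen, S. Grün, M. Diesmann, M. Helias. Second type of criticality in the brain uncovers rich multiple-neuron dynamics. *PNAS* 116, 2019.
6. Y. Hu, H. Sompolinsky. The spectrum of covariance matrices of randomly connected recurrent neuronal networks with linear dynamics. *PLoS Comput. Biol.* 18, 2022.
7. D. Dahmen et al. Global organization of neuronal activity only requires unstructured local connectivity. *eLife* 11, 2022.
8. U. Casti et al. Dynamic brain networks with prescribed functional connectivity. arXiv:2310.07262.
9. J. P. Stroud, M. A. Porter, G. Hennequin, T. P. Vogels. Motor primitives in space and time via targeted gain modulation in cortical networks. *Nat. Neurosci.* 21, 2018.
10. E. Williams et al. Expressivity of neural networks with random weights and learned biases. arXiv:2407.00957.
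11. S. Friedland. On inverse multiplicative eigenvalue problems for matrices. *Linear Algebra Appl.* 12, 1975.
12. F. Schuessler et al. Dynamics of random recurrent networks with correlated low-rank structure. arXiv:1909.04358.
13. C. Kuehn. A mathematical framework for critical transitions: normal forms, variance and applications. *J. Nonlinear Sci.* 23, 2013.
14. V. Guillemin, A. Pollack. *Differential Topology*. Prentice-Hall, 1974.
15. D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
16. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.
17. G. Pisier, Q. Xu. Non-commutative martingale inequalities. *Comm. Math. Phys.* 189, 1997.
18. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
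20. Z. D. Bai, Y. Q. Yin. Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. *Probab. Theory Related Fields* 73, 1986.
21. J. Alt, L. Erdős, T. Krüger. Spectral radius of random matrices with independent entries. arXiv:1907.13631.
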